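\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ques}[lem]{Question}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\hP{\widehat{\mathbb{P}}}
\def\hE{\widehat{\mathbb{E}}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}

\title{A flat phase for first passage percolation\\ conditioned to have no negative cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comets observed that directed last passage percolation with Gumbel weights has the law of a log-gamma polymer. We extend this matching to finite graphs with cycles, where it relates first passage percolation conditioned to have no negative cycle to a Green's function in an exponential random potential. We then show that this conditioning can destroy linear growth, also for weights other than Gumbel. Put i.i.d.\ weights on the oriented edges of a box in $\Z^d$, $d\geq 3$, whose hazard rate satisfies $|h'|\leq \kappa h$ and $h(a)+h(-a)\geq C_d\kappa$. The conditioned mean passage times are then bounded, uniformly in the endpoints and the box. The hypothesis covers logistic weights with enough parallel edges, but not Gaussian weights. For Gumbel weights we prove that there is no such phase when $d=2$. For $d\geq 3$ and a large negative shift of the Gumbel weights, every infinite volume limit of the passage times from a receding source scales to the Gaussian free field.
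\end{abstract}

\section{Main results}

Let $E$ be exponential of rate $1$ and let $W>0$. The reflected Gumbel variable $\tau=\log(E/W)$ has hazard rate $h(a)=We^a$, and therefore
\begin{equation}\label{eq:fact}
-\log\PP(\tau>a)=h(a)=h'(a).
\end{equation}
Corwin \cite{Cor} recorded Comets' discovery that directed last passage percolation with Gumbel edge weights is equal in law to the log-gamma polymer \cite{Sep} with $\gamma=1$, and asked how far this link between zero and positive temperature extends. The proof in \cite{Cor} adds one vertex at a time, so it needs a graph without cycles. We will use \eqref{eq:fact} to remove that restriction (Theorem \ref{thm:match}). On a graph with cycles something new can happen: in dimension three and higher, mean passage times can stay bounded at all distances. This \emph{flat phase} is our main result (Theorem \ref{thm:flat} and Corollary \ref{cor:Zd}), and its proof needs only an inequality in place of \eqref{eq:fact}. Theorems \ref{thm:lower} and \ref{thm:gff} give finer results for Gumbel weights.

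We start with the model. Take a finite directed graph without loops, with vertex set $V$. Give the edges $u\to v$ independent real weights $\tau_{uv}$ with
$$
\PP(\tau_{uv}>a)=\exp\Big(-\int_{-\infty}^a h_{uv}(b)\,db\Big),
$$
where the hazard rates $h_{uv}$ are positive and $C^1$. We speak of \emph{Gumbel weights} when $h_{uv}(a)=W_{uv}e^a$. Let $\cN$ be the event that every directed cycle has positive total weight. It has positive probability, and we write $\hP$ and $\hE$ for probability and expectation given $\cN$. On $\cN$, the \emph{passage time} $T_{uv}$ is the least weight of a directed path from $u$ to $v$, with $T_{uu}=0$. Some conditioning is unavoidable, since a path could otherwise wind around a negative cycle forever.

The law of the passage times is described by an auxiliary Markov chain. A \emph{potential} is a function $p:V\to\R$ modulo constants. Lebesgue measure $dp$ is defined by fixing one coordinate, and does not depend on which. Set
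$$
w(p)=\prod_{u\to v}\PP(\tau_{uv}>p_v-p_u),\qquad d\nu=\frac{w(p)\,dp}{\PP(\cN)}.
$$
Given $p$, the chain moves backwards along edges, jumping from $v$ to $u$ at rate $r(v,u)=h_{uv}(p_v-p_u)$. Call its generator $\mathcal L$. Let $D_o(p)$ be the sum of $\prod_{u\to v}r(v,u)$ over spanning trees directed away from $o$. For $x\neq o$, let $F_{ox}(p)$ be the same sum over spanning forests made of two trees, directed away from $o$ and from $x$.

We use three classical facts (see \cite[Chapter 4]{LP}); for the last two the graph is strongly connected. By the matrix-tree theorem, $D_o$ is the determinant of $-\mathcal L$ with row and column $o$ deleted. By the Markov chain tree theorem, $(D_v)_{v\in V}$ is a stationary measure. By Wilson's algorithm, the forests in which $v$ belongs to the tree of $x$ contribute a fraction $\varphi_v$ of $F_{ox}$, where
$$
\varphi_v=\text{the probability that the chain started at $v$ hits $x$ before $o$.}
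$$

\begin{lem}\label{lem:tree}
\emph{(a)} If every vertex can be reached from $o$, the law of $(T_{ov})_{v\in V}$ under $\hP$ is $D_o\,d\nu$.

\emph{(b)} Let the graph be strongly connected, let $o\neq x$, and let $G$ be a $C^1$ function of the potential such that $|G|(D_o+D_x)+|\nabla G|F_{ox}$ is $\nu$-integrable. Then
\begin{equation}\label{eq:ward}
\int G\,(D_o-D_x)\,d\nu=\int \langle\nabla G,\varphi\rangle\,F_{ox}\,d\nu .
\end{equation}
\end{lem}

\begin{proof}
(a) Fix a tree $\mathfrak t$ directed away from $o$. Define $p$ by $p_o=0$ and $p_v-p_u=\tau_{uv}$ on $\mathfrak t$. Let $A_{\mathfrak t}$ be the event that $\tau_{uv}>p_v-p_u$ on all other edges. On $A_{\mathfrak t}$ a path from $u$ to $v$ has weight at least $p_v-p_u$, with equality only if it lies in $\mathfrak t$. So $\cN$ holds, $T_{o\cdot}=p$, and $\mathfrak t$ is the tree of minimizing paths. Conversely, on $\cN$ minimizing paths are almost surely unique, so exactly one $A_{\mathfrak t}$ occurs.

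The map from the weights on $\mathfrak t$ to $p$ has unit Jacobian, and a density is the hazard rate times the survival function. Hence $\PP(A_{\mathfrak t},\,T_{o\cdot}\in dp)=w(p)\prod_{\mathfrak t}r(v,u)\,dp$. Now sum over $\mathfrak t$.

(b) On $\cN$, for $-T_{xo}\leq a\leq T_{ox}$, let
$$
p^a_v=\min(T_{ov},\,a+T_{xv}).
$$
Then $p^a_o=0$ and $p^a_x=a$. By the triangle inequality, $p^a$ runs from $T_{x\cdot}$ to $T_{o\cdot}$ modulo constants. Its derivative in $a$ is almost everywhere the indicator of the set $S^a$ where the second term is the smaller one. Thus
\begin{equation}\label{eq:path}
G(T_{o\cdot})-G(T_{x\cdot})=\int_{-T_{xo}}^{T_{ox}}\langle \nabla G(p^a),\mathbf 1_{S^a}\rangle\,da .
\end{equation}
Repeat the argument of (a) under the measure $da\otimes\PP$. Given a forest $\mathfrak f$ with roots $o$ and $x$, define $p$ by $p_o=0$, $p_x=a$ and $p_v-p_u=\tau_{uv}$ on $\mathfrak f$. Let $A_{\mathfrak f}$ be the event that $\tau_{uv}>p_v-p_u$ off $\mathfrak f$. Up to a null set these events partition $\cN\cap\{-T_{xo}<a<T_{ox}\}$. On $A_{\mathfrak f}$ we have $p=p^a$, and $S^a$ is the tree of $x$. The map from $a$ and the weights on $\mathfrak f$ to $p$ again has unit Jacobian. Summing over $\mathfrak f$, the right side of \eqref{eq:path} has mean $\int\langle\nabla G,\varphi\rangle F_{ox}\,d\nu$. The mean of the left side is given by (a).
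\end{proof}

Next we define the polymer. Let $(\beta_v)_{v\in V}$ be i.i.d.\ exponential of rate $1$, and put
$$
Z_{uv}=\sum_{n\geq 0}\ \sum_{u=v_0\to\cdots\to v_n=v}\ \frac{W_{v_0v_1}\cdots W_{v_{n-1}v_n}}{\beta_{v_0}\cdots\beta_{v_n}},
$$
where the walks may revisit vertices. Let $\cF$ be the event that all these sums are finite, that is, that the matrix $(W_{uv}/\beta_v)$ has spectral radius less than $1$. Here $W_{uv}=0$ if $u\to v$ is not an edge. On $\cF$, the matrix $Z$ is the Green's function of $H=\operatorname{diag}(\beta)-(W_{uv})$. When $W_{uv}=W_{vu}$, this is an Anderson Hamiltonian and $\cF$ is the event that it is positive definite.

\begin{theorem}\label{thm:match}
Take Gumbel weights on a finite directed graph in which every vertex can be reached from $o$, and let $E$ be an independent exponential of rate $1$. Then $\PP(\cN)=\PP(\cF)$, and
$$
\big(-\log E-T_{ov}\big)_{v\in V}\ \text{ given }\cN\quad\stackrel{(d)}{=}\quad\big(\log Z_{ov}\big)_{v\in V}\ \text{ given }\cF .
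$$
\end{theorem}

\begin{proof}
On $\cF$ the positive numbers $z_v=Z_{ov}$ solve $\beta_vz_v=\sum_u z_uW_{uv}+\mathbf 1_{v=o}$. In terms of $\eta=1/z_o$ and $p_v=\log(z_o/z_v)$ this reads
\begin{equation}\label{eq:beta}
\beta_v=\sum_u r(v,u)+\eta\,\mathbf 1_{v=o}.
\end{equation}
Conversely, take any $p$ with $p_o=0$ and any $\eta>0$, and define $\beta$ by \eqref{eq:beta}. The matrix $(r(v,u)/\beta_v)$ is substochastic and loses mass at $o$, which is accessible from every state. So its spectral radius is less than $1$. It is conjugate to the transpose of $(W_{uv}/\beta_v)$. Hence $\cF$ holds, and the unique solution of the linear system is $z=e^{-p}/\eta$. Thus \eqref{eq:beta} is a bijection from pairs $(p,\eta)$ onto $\cF$.

Since $h'=h$, the matrix $(\partial\beta_v/\partial p_u)_{u,v\neq o}$ is $-\mathcal L$ with row and column $o$ deleted. Only $\beta_o$ depends on $\eta$, so the Jacobian is $D_o(p)$. The other equality in \eqref{eq:fact} gives $\sum_v\beta_v=\eta-\log w(p)$. Therefore
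$$
\mathbf 1_{\cF}\,e^{-\sum_v\beta_v}\,d\beta=e^{-\eta}\,d\eta\cdot w(p)D_o(p)\,dp,
$$
and both claims follow from Lemma \ref{lem:tree}(a).
\end{proof}

On a rectangle with up-right edges and $W_{uv}=1$, both events are certain and Theorem \ref{thm:match} is Comets' matching. On a graph with cycles we may multiply all $W_{uv}$ by a constant in $\PP(\cN)=\PP(\cF)$. This shows, with no conditioning, that the least mean weight of a cycle has the law of minus the logarithm of the spectral radius of $(W_{uv}/\beta_v)$.

From now on the graph is connected and undirected, and each edge $\{u,v\}$ carries two independent weights $\tau_{uv}$ and $\tau_{vu}$. On $\cN$ the round trip time $T_{ox}+T_{xo}$ is a metric on $V$. The next theorem bounds its mean by the resistance metric.

\begin{theorem}\label{thm:flat}
Suppose there are $\kappa>0$ and $\lambda_{uv}=\lambda_{vu}>0$ such that, for all edges and all $a\in\R$,
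\begin{equation}\label{eq:hyp}
|h_{uv}'(a)|\leq\kappa\, h_{uv}(a),\qquad h_{uv}(a)+h_{vu}(-a)\geq\lambda_{uv}.
\end{equation}
Let $R(o,x)$ be the effective resistance for the conductances $\lambda_{uv}$, and let $R_*=\max_{o,x}R(o,x)$. If $8\kappa R_*<1$, then for all vertices $o$ and $x$,
$$
\hE\,[T_{ox}+T_{xo}]\leq\frac{4R(o,x)}{1-8\kappa R_*}.
$$
\end{theorem}

\begin{proof}
We first arrange that all integrals converge. Replace $\tau_{uv}$ by $\min(\tau_{uv},\xi_{uv}+n)$, where the $\xi_{uv}$ are independent with hazard rate $e^{\kappa a}$. This adds $e^{\kappa(a-n)}$ to each hazard rate and so preserves \eqref{eq:hyp}. Almost surely the weights are unchanged for large $n$, so by Fatou's lemma it is enough to treat fixed $n$. Then $w(p)$ decays doubly exponentially in $|p|$, where $p_o=0$. By \eqref{eq:hyp}, the functions $D_v^{\pm1}$ and $F_{ox}$ grow at most exponentially and $\nabla\log D_v$ is bounded. This justifies each use of Lemma \ref{lem:tree}(b) below. Gumbel weights need no such modification.

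Fix $o\neq x$ and a potential $p$. The function $\mathcal L\varphi$ vanishes off $\{o,x\}$. Stationarity says that
\begin{equation}\label{eq:stat}
\sum_v D_v\,(\mathcal Ly)(v)=0\qquad\text{for every }y:V\to\R .
\end{equation}
Taking $y=\varphi$ shows that $\cC:=D_o(\mathcal L\varphi)(o)$ equals $-D_x(\mathcal L\varphi)(x)$. Taking $y=\varphi^2$ then gives
\begin{equation}\label{eq:cap}
\cC=\sum_{\{u,v\}}c_{uv}(\varphi_u-\varphi_v)^2,\qquad c_{uv}=\tfrac12\big(D_v\,r(v,u)+D_u\,r(u,v)\big).
\end{equation}
A tree directed away from $x$ consists of a forest counted by $F_{ox}$ and one edge from the tree of $x$ into $o$. Hence $D_x=F_{ox}\sum_ur(o,u)\varphi_u$, that is,
\begin{equation}\label{eq:F}
F_{ox}=D_oD_x/\cC .
\end{equation}
Let $\theta$ be the unit current flow from $o$ to $x$ for the conductances $\lambda_{uv}$. It does not depend on $p$. We have $\sum_{\{u,v\}}\theta_{uv}(\varphi_v-\varphi_u)=1$, and \eqref{eq:hyp} gives $c_{uv}\geq\frac12\lambda_{uv}\min(D_u,D_v)$. By Cauchy--Schwarz,
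\begin{equation}\label{eq:thomson}
\frac1{\cC}\leq\sum_{\{u,v\}}\frac{\theta_{uv}^2}{c_{uv}}\leq 2\sum_{\{u,v\}}\frac{\theta_{uv}^2}{\lambda_{uv}}\Big(\frac1{D_u}+\frac1{D_v}\Big).
\end{equation}

It remains to show that the stationary measure is rarely small. There is no simple formula for $Y=D_o/D_x$, because the chain is in general not reversible. However, \eqref{eq:ward} only involves the derivative of $Y$ in the direction $\varphi$, and this can be computed. Keep $y=\varphi$ fixed in \eqref{eq:stat} and differentiate with respect to the potential in the direction $\varphi$. The derivative of $r(v,u)$ is $h'_{uv}(p_v-p_u)(\varphi_v-\varphi_u)$, so
\begin{equation}\label{eq:key}
\langle\nabla\log Y,\varphi\rangle=\frac1{\cC}\sum_{u\to v}D_v\,h_{uv}'(p_v-p_u)\,(\varphi_v-\varphi_u)^2\leq 2\kappa .
\end{equation}
The inequality follows from \eqref{eq:hyp} and \eqref{eq:cap}. For an integer $m\geq1$, take $G=Y^m$ in \eqref{eq:ward} and use \eqref{eq:F} and \eqref{eq:key}. This yields
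\begin{equation}\label{eq:rec}
\int Y^mD_o\,d\nu\leq\int Y^{m-1}D_o\,d\nu+2\kappa m\int Y^{m-1}\,\frac{D_o}{\cC}\,D_o\,d\nu .
\end{equation}
Let $M_m=\max_{u,v}\int(D_u/D_v)^mD_u\,d\nu$. It is finite, and $M_m\geq M_0=1$. By \eqref{eq:thomson} and H\"older's inequality, the last integral in \eqref{eq:rec} is at most $4R(o,x)M_m$. Maximizing over $o$ and $x$ gives $M_m\leq M_{m-1}+8\kappa mR_*M_m$. Therefore
\begin{equation}\label{eq:mom}
M_m\leq\prod_{j=1}^m\frac1{1-8\kappa jR_*}\qquad\text{whenever }8\kappa mR_*<1 .
\end{equation}

Finally take $G=p_x-p_o$ in \eqref{eq:ward}. Using \eqref{eq:F}, \eqref{eq:thomson} and $D_oD_x\leq\frac12(D_o^2+D_x^2)$, we get
$$
\hE\,[T_{ox}+T_{xo}]=\int\frac{D_oD_x}{\cC}\,d\nu\leq 4R(o,x)M_1,
$$
and \eqref{eq:mom} with $m=1$ completes the proof.
\end{proof}

Write $R_1$ for effective resistance with unit conductances. In a box $\{1,\dots,L\}^d$, the resistance $R_1(x,y)$ is at most a constant $r_d$ when $d\geq3$, and is comparable to $\log(1+|x-y|)$ when $d=2$, uniformly in $L$ (see \cite[Chapter 2]{LP}). This leads to a phase transition.

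\begin{cor}\label{cor:Zd}
Let $d\geq3$, and let $\tau$ have a positive $C^1$ hazard rate $h$ with $|h'|\leq\kappa h$. Put i.i.d.\ weights on the oriented edges of $\{1,\dots,L\}^d$.
\begin{enumerate}
\item[\emph{(a)}] If the weights have the law of $\tau$ and $h(a)+h(-a)\geq\lambda>8\kappa r_d$ for all $a$, then
$$
0\leq\hE\,T_{xy}\leq\frac{2r_d}{\lambda-8\kappa r_d}\qquad\text{for all $L$, $x$ and $y$.}
$$
\item[\emph{(b)}] If $h(a)\to\infty$ as $a\to\infty$, then \emph{(a)} applies to the law of $\tau-s$ for all large $s$. If only $\liminf_{a\to\infty}h(a)>0$, it applies to the minimum of $N$ independent copies of $\tau$ for all large $N$.
\item[\emph{(c)}] If $\EE e^{-t\tau}<\infty$ for some $t>0$, and the weights have the law of $\tau+s$ with $s$ large, then there is $c>0$ such that $\hP(T_{xy}\leq c|x-y|_1)\leq 2e^{-c|x-y|_1}$ for all $L$, $x$ and $y$.
\end{enumerate}
\end{cor}

\begin{proof}
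Reversing all edges shows that $T_{xy}$ and $T_{yx}$ have the same law. They are integrable, since $-T_{yx}\leq T_{xy}$ and the hypotheses of (a) make the right tail of $\tau$ decay exponentially. So (a) follows from Theorem \ref{thm:flat}. The two hazard rates in (b) are $h(a+s)$ and $Nh(a)$. Both keep the same $\kappa$ and become uniformly large on $a\geq 0$.

For (c), choose $s$ with $\EE e^{-t(\tau+s)}\leq 1/(4d)$. By a union bound, the unconditioned probability that some self-avoiding path from $x$ to $y$ has weight at most $b$ is at most $2e^{tb}2^{-|x-y|_1}$. This event is decreasing in the weights and $\cN$ is increasing. By Harris' inequality the same bound holds under $\hP$.
\end{proof}

Gumbel weights satisfy the hypotheses of both (b) and (c). So does the law with $h(a)=\log(1+e^a)$, which has an exponential left tail and a Gaussian right tail. The second case of (b) is the undirected version of the $N$ multi-edge model of \cite{Cor}. For instance, $N$ parallel edges with standard logistic weights give $\kappa=1$ and $\lambda=N$, so that model is flat once $N>8r_d$.

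We now return to Gumbel weights, with $W_{uv}=W_{vu}$. Here \eqref{eq:hyp} holds with $\kappa=1$ and $\lambda_{uv}=2W_{uv}$. The chain is reversible with respect to $e^{-2p}$, so $Y=e^{2(p_x-p_o)}$. By Lemma \ref{lem:tree}(a),
\begin{equation}\label{eq:gmom}
\hE\,e^{-2T_{ox}}=1,\qquad \hE\,e^{2mT_{ox}}\leq M_m,\qquad \hE\,e^{-2(m+1)T_{ox}}\leq M_m .
\end{equation}
In this case the resistance also gives a lower bound. In particular there is no flat phase in $\Z^2$ for any $W$.

\begin{theorem}\label{thm:lower}
Take Gumbel weights with $W_{uv}=W$ on every edge of a finite connected graph. Then for all $W>0$ and all $o,x$,
$$
\hE\,T_{ox}\geq\frac{R_1(o,x)}{8(W+2)}.
$$
\end{theorem}

\begin{proof}
Apply \eqref{eq:rec} with $m=1$ to two neighbors $u,v$. For them $\cC\geq c_{uv}=W\sqrt{D_uD_v}$, so $\hE e^{2T_{uv}}\leq1+(2/W)\,\hE e^{T_{uv}}$. Hence $\hE e^{T_{uv}}\leq1+2/W$. With $p=T_{o\cdot}$ we have $p_v-p_u\leq T_{uv}$, and thus $\hE\,r(v,u)\leq W+2$.

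Let $\mu$ be the density of $p$. Let $y:V\to\R$ vanish at $o$ and change by at most $1$ along each edge. The function $D_o$ is a sum of exponentials of linear functions, so it is log-convex. Since $\cosh b-1\leq b^2$ for $|b|\leq 1$,
$$
\sqrt{\mu(p+y)\mu(p-y)}\geq\mu(p)\exp\Big(-\sum_{u\to v}r(v,u)(y_v-y_u)^2\Big).
$$
By Cauchy--Schwarz and \eqref{eq:gmom}, the left side multiplied by $e^{y_x-p_x}$ has integral at most $1$. Jensen's inequality now gives
$$
\hE\,T_{ox}\geq y_x-2(W+2)\sum_{\{u,v\}}(y_v-y_u)^2 .
$$
Take $y$ to be $1/(4W+8)$ times the voltage of the unit current from $x$ to $o$.
\end{proof}

Our last result identifies the fluctuations in the Gumbel flat phase. To obtain a stationary field we let the source recede. Take the torus $(\Z/L\Z)^d$ with $W_{uv}=W$ between neighbors, and add a vertex $o$ with $W_{ov}=W_{vo}=1/L$ for every site $v$. Before conditioning, a typical edge at $o$ has weight about $\log L$. Extend the field $(T_{ov})_v$ periodically to $\Z^d$. For $f\in C_c^\infty(\R^d)$ write $f_\eps(v)=\eps^{(d+2)/2}f(\eps v)$.

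\begin{theorem}\label{thm:gff}
For $d\geq3$ there is $W_0(d)$ such that the following holds for Gumbel weights with $W\geq W_0(d)$. Under $\hP$ the fields $(T_{ov})_{v\in\Z^d}$ are tight as $L\to\infty$. Every limit point $B$ is stationary and ergodic. For each limit point there is $\sigma\in(0,\infty)$ such that for all $f\in C_c^\infty(\R^d)$, as $\eps\to0$,
$$
\sum_{v\in\Z^d}f_\eps(v)\,(B_v-\EE B_v)\ \Rightarrow\ \mathrm{Normal}\Big(0,\ \frac1{2\sigma}\int f\,(-\Delta)^{-1}f\Big).
$$
\end{theorem}

\begin{proof}
Write $p=T_{o\cdot}$ and $\psi=e^{-p}$, so that $\psi_o=1$.

\smallskip\noindent\emph{Step 1: moments.}
The Green's function $g$ of the Laplacian on $\Z^d$ is $O(|v|^{2-d})$ and its gradient is $O(|v|^{1-d})$ \cite[Section 4.3]{LL}. Multiply $g(\cdot-v)$ by a smooth cutoff on scale $L$, supported within distance $L/3$ of $v$. The gradient of the product defines a flow with a unit source at $v$ and divergence $O(L^{-d})$ elsewhere. Sending this excess to $o$ gives a unit flow $\theta^v$ from $v$ to $o$. It satisfies $|\theta^v_e|\leq C(1+|e-v|)^{1-d}$ on lattice edges and $|\theta_e^v|\leq CL^{-d}$ on the edges at $o$. Hence $R_*\leq C/W+o(1)$, with $C=C(d)$. By \eqref{eq:mom} and \eqref{eq:gmom}, for large $W$ the moments $\hE\,\psi_v^{\pm(2d+10)}$ stay bounded as $L\to\infty$.

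This proves tightness. Fix a limit point $B$, and let $L\to\infty$ along a subsequence converging to it. The law of $B$ is invariant under all lattice symmetries.

Rescale the conductances in \eqref{eq:cap} to $c_{uv}=W_{uv}\psi_u\psi_v$. Let $K$ be their Laplacian, taken positive definite, with zero boundary condition at $o$. For a function $a$ on the torus set
$$
\|a\|=\langle a,K^{-1}a\rangle^{1/2}=\sup\Big\{\langle a,y\rangle:\ y_o=0,\ \sum_ec_e(\nabla_ey)^2\leq1\Big\}.
$$
Suppose $a$ is random, supported in a fixed finite set, and $\hE\,a_v^8\leq\alpha_v^8$. Cauchy--Schwarz gives $\|a\|^2\leq\sum_e(\sum_va_v\theta_e^v)^2/c_e$. By the inequalities of Minkowski and H\"older and the bounds on $\theta^v$,
\begin{equation}\label{eq:A}
\limsup_{L\to\infty}\big(\hE\,\|a\|^4\big)^{1/2}\leq C\sum_{u,v}\alpha_u\alpha_v(1+|u-v|)^{2-d}.
\end{equation}

\smallskip\noindent\emph{Step 2: convexity on the polymer side.}
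Let $\widetilde H$ be $H$ with row and column $o$ deleted, and let $b=(W_{ov})_{v\ne o}$. By Theorem \ref{thm:match} we may take $\psi=\widetilde H^{-1}b$, with $\beta$ conditioned on $\cF$. Integrating out $\beta_o$, the vector $(\beta_v)_{v\neq o}$ has density proportional to $e^{-\mathcal V}$ on the open convex set where $\widetilde H$ is positive definite, with
$$
\mathcal V=\sum_{v\neq o}\beta_v+\langle b,\widetilde H^{-1}b\rangle .
$$
Equation \eqref{eq:beta} gives $K=\operatorname{diag}(\psi)\widetilde H\operatorname{diag}(\psi)$, and so
$$
\frac{\partial p_u}{\partial\beta_v}=K^{-1}_{uv}\psi_v^2,\qquad\frac{\partial\mathcal V}{\partial\beta_v}=1-\psi_v^2,\qquad\frac{\partial^2\mathcal V}{\partial\beta_u\partial\beta_v}=2\psi_u^2K^{-1}_{uv}\psi_v^2 .
$$
Thus $\mathcal V$ has a positive definite Hessian. For such a density the Brascamp--Lieb inequality \cite{BL} bounds the variance of a smooth square integrable $\Phi$ by the mean of $\langle\nabla_\beta\Phi,(\operatorname{Hess}\mathcal V)^{-1}\nabla_\beta\Phi\rangle$. In terms of the gradient in $p$, this is
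\begin{equation}\label{eq:BL}
\operatorname{Var}\Phi\leq\tfrac12\,\hE\,\|\nabla_p\Phi\|^2 .
\end{equation}
Take a smooth bounded local function with bounded gradient, and average its translates over a box of side $n$. By \eqref{eq:BL} and \eqref{eq:A}, this average has variance $O(n^{2-d})$ under the law of $B$. Hence $B$ is ergodic.

The lowest eigenvector of $\widetilde H$ is positive, so $e^{-\mathcal V}$ vanishes on the boundary of its domain. We may therefore integrate by parts in $\beta_v$. For $Q=\frac12\sum_vf_\eps(v)(1-\psi_v^2)$, which has mean zero, this gives
\begin{equation}\label{eq:stein}
\frac{d}{dt}\,\hE\,e^{itQ}=-\frac t2\,\hE\big[\|f_\eps\psi^2\|^2\,e^{itQ}\big].
\end{equation}

We claim that, in $L^1$ as $L\to\infty$ and then $\eps\to0$,
\begin{equation}\label{eq:claim}
\|f_\eps(1-\psi^2)\|^2\to0,\qquad\|f_\eps\|^2\to\Sigma:=\frac1\sigma\int f\,(-\Delta)^{-1}f .
\end{equation}
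Granting this, $\|f_\eps\psi^2\|^2\to\Sigma$ in $L^1$, and \eqref{eq:stein} gives $\hE e^{itQ}\to e^{-\Sigma t^2/4}$. Moreover $\langle f_\eps,p\rangle-Q$ has gradient $f_\eps(1-\psi^2)$, so its variance tends to zero by \eqref{eq:BL}. For fixed $\eps$ all these variables are local, and Step 1 lets us pass to $B$. The theorem follows.

\smallskip\noindent\emph{Step 3: reduction of \eqref{eq:claim} to a box.}
By \eqref{eq:A}, both quantities in \eqref{eq:claim} are bounded in $L^2$, so convergence in probability is enough. For the second limit we may assume that $f=-\sigma\Delta\zeta$ with $\zeta\in C_c^\infty$, in which case $\Sigma=\sigma\int|\nabla\zeta|^2$. Indeed, cutting off $(-\sigma\Delta)^{-1}f$ smoothly at a large radius $n$ changes $f$ by $O(n^{-d})$ on a ball of radius $O(n)$. By \eqref{eq:A} the squared norm of this change is $O(n^{2-d})$, and the change in $\Sigma$ also tends to zero.

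Fix a cube $U$ containing the relevant supports in its interior, and let $U_\eps=\Z^d\cap\eps^{-1}U$. For a function $a$ on $U_\eps$ with average $\bar a$, put
$$
\|a\|_U=\sup\Big\{\langle a-\bar a,y\rangle:\ \sum_{e\subset U_\eps}c_e(\nabla_ey)^2\leq1\Big\}.
$$
Let $\|a\|_U^0$ be the same supremum over $y$ vanishing on the boundary of $U_\eps$. Then
$$
\|a\|_U^0-o(1)\leq\|(a-\bar a)\mathbf 1_{U_\eps}\|\leq\|a\|_U,
$$
where the error comes from the edges at $o$ and tends to zero in probability as $L\to\infty$. The two outer quantities are continuous functions of finitely many $p_v$, so they converge in law to their values for $B$. For both functions in \eqref{eq:claim} we have $\bar a=o(\eps^{(d+2)/2})$ in probability. For the first this follows from ergodicity and $\EE\psi_v^2=1$, and for the second from $\int f=0$. By \eqref{eq:A}, the term $\bar a\mathbf 1_{U_\eps}$ is therefore negligible. So we may set $p=B$ and work with $\|\cdot\|_U$ and $\|\cdot\|_U^0$.

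\smallskip\noindent\emph{Step 4: homogenization.}
Let $q=2(d+1)/(d+2)$ and let $q'$ be its conjugate exponent. Almost surely,
\begin{equation}\label{eq:compact}
\eps^{-(d+2)/2}a^\eps(\lfloor\,\cdot/\eps\rfloor)\to0\ \text{ weakly in }L^q(U)\qquad\text{implies}\qquad\|a^\eps\|_U\to0 .
\end{equation}
To see this, let $y$ have energy at most $1$ in $U_\eps$. By the ergodic theorem, $\eps^d\sum_{e\subset U_\eps} c_e^{-(d+1)}$ stays bounded. H\"older's inequality then bounds the difference quotients of $\eps^{(2-d)/2}(y_{\lfloor\cdot/\eps\rfloor}-\bar y)$ in $L^q(U)$. Since $1/q'>1/q-1/d$, these functions form a precompact set in $L^{q'}(U)$ by the Rellich--Kondrachov theorem. Weak convergence is uniform against a compact set, which proves \eqref{eq:compact}.

The ergodic theorem shows that the hypothesis of \eqref{eq:compact} holds for $a^\eps=f_\eps\,\xi$ whenever $\xi$ is a stationary function of $B$ with mean zero and finite $q$th moment. Taking $\xi=1-\psi^2$ proves the first limit in \eqref{eq:claim}.

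For the second, give vectors $z=(z_1,\dots,z_d)$ of functions of $B$ the squared Hilbert norm $\EE\sum_ic_{0,e_i}z_i^2$. For a function $\chi$ of $B$, write $\chi(v)$ for its translate by $v$, and $(\nabla\chi)_i=\chi(e_i)-\chi(0)$. Let $z^k$ be the element of least norm in the closure of $\{e_k+\nabla\chi:\chi\text{ bounded}\}$. By lattice symmetry the Gram matrix of the $z^k$ is a multiple of the identity, and we define $\sigma$ to be this multiple. It is finite because $\EE c_e<\infty$. It is positive because $\EE z^k_k=1$ and $\EE c_e^{-1}<\infty$. Put $j_i^k=c_{0,e_i}z_i^k$. Since $z^k$ is orthogonal to all gradients, the stationary flow $j^k$ is divergence free and $\EE j^k_i=\sigma\mathbf 1_{i=k}$. Also $j^k$ has a finite $q$th moment, by H\"older's inequality and $\EE c_e^{d+1}<\infty$.

For the lower bound, take bounded $\chi_k$ with $e_k+\nabla\chi_k$ close to $z^k$, and use the test function
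$$
y_v=\eps^{(d-2)/2}\Big(\zeta(\eps v)+\eps\sum_k\partial_k\zeta(\eps v)\,\chi_k(v)\Big).
$$
Then $\langle f_\eps-\bar f_\eps,y\rangle\to\int f\zeta=\Sigma$. By the ergodic theorem the energy of $y$ converges, and its limit can be made arbitrarily close to $\Sigma$. Hence $\liminf\|f_\eps\|_U^0\geq\sqrt\Sigma$.

For the upper bound, use the flow $\theta_{v,v+e_i}=\eps^{d/2}\sum_k\partial_k\zeta(\eps v)\,j_i^k(v)$. By the ergodic theorem, $\sum_e\theta_e^2/c_e\to\Sigma$. Since each $j^k$ is divergence free, the net inflow at $v$ is
$$
a_v=-\eps^{(d+2)/2}\sum_{i,k}\big(\partial_i\partial_k\zeta(\eps v)+O(\eps)\big)\,j_i^k(v-e_i).
$$
Cauchy--Schwarz gives $\|a\|_U^2\leq\sum_e\theta_e^2/c_e$. Since $\EE j_i^k=\sigma\mathbf 1_{i=k}$, \eqref{eq:compact} gives $\|f_\eps-a\|_U\to0$. Hence $\limsup\|f_\eps\|_U\leq\sqrt\Sigma$, and \eqref{eq:claim} is proved.
\end{proof}

\section{Discussion}

In classical first passage percolation, i.i.d.\ nonnegative weights without atoms always give a positive time constant \cite{ADH}. Earlier work that I know of on signed weights and cycles concerns the unconditioned model, for example the numerical study of negative loops in \cite{MH} and the analysis of minimum mean cycles on the complete graph in \cite{MW,DSW}. The conditioned model behaves quite differently. For any vertex $o$ we have
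$$
0\leq T_{xy}-(T_{oy}-T_{ox})\leq T_{xy}+T_{yx}.
$$
So in the setting of Corollary \ref{cor:Zd}(a), every passage time is an increment of one function, up to an error of mean $O(1/\lambda)$ for large $\lambda$. Theorem \ref{thm:gff} shows that, for Gumbel weights and a receding source, this function has free field fluctuations. The picture resembles the weak disorder phase of directed polymers, although the temperature here is zero. The proof of Lemma \ref{lem:tree}(a) also describes the geodesics. By Wilson's algorithm, given $T_{o\cdot}$ the minimizing path from $o$ to $x$ is a reversed loop-erased trajectory of the auxiliary chain.

The closest earlier results are about hyperbolic sigma models. For symmetric Gumbel weights, the density of $T_{o\cdot}$ is the case $\gamma=1$ of
$$
\text{const}\cdot\exp\Big(-2\sum_{\{u,v\}}W_{uv}\cosh(p_u-p_v)\Big)\,D_o(p)^{\gamma}.
$$
With $t=-p$, the case $\gamma=1/2$ is the $\mathbb H^{2|2}$ model, which Sabot and Tarr\`es \cite{ST} related to reinforced walks. The case $\gamma=3/2$ describes the arboreal gas \cite{BCHS}. Crawford \cite{Cra} discusses the whole family, in which $\gamma=1$ corresponds to $\mathbb H^{1|2}$. I have not seen this member identified with a passage time before. Ordered phases in dimension three and higher were established for $\gamma=1/2$ by Disertori, Spencer and Zirnbauer \cite{DSZ}, using a multiscale analysis, and for the arboreal gas by Bauerschmidt, Crawford and Helmuth \cite{BCH}, using renormalization. Both proofs rely on an exact symmetry, which is not available for general weights. In Theorem \ref{thm:flat} its role is played by the interpolation \eqref{eq:path} between two sources and by the estimate \eqref{eq:key}.

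Several ingredients come from that literature. The change of variables \eqref{eq:beta} is the one used by Sabot, Tarr\`es and Zeng \cite{STZ} at $\gamma=1/2$. The idea of combining an exact identity with a flow bound on a resistance appears in \cite{DSZ}. The comparison of a non-reversible capacity with its symmetrization is standard \cite{GL}. Theorem \ref{thm:lower} adapts Sabot's deformation argument \cite{Sab}, which is also used in \cite{BCHS,Cra}. Deducing a free field limit from homogenization goes back to Naddaf and Spencer \cite{NS}, and Step 4 above is the usual corrector argument under a moment condition as in \cite{ADS}.

The results have some limitations. The bound $|h'|\leq\kappa h$ forces the left tail of the weights to be at least exponential and the support to be all of $\R$, so Gaussian and uniform weights are excluded. For general weights we control the mean of $T_{xy}$ and the size of the round trip, but not the fluctuations of $T_{xy}$ itself. Corollary \ref{cor:Zd} leaves a range of shifts between the two phases undecided, and Theorem \ref{thm:gff} does not assert that the limit point is unique.

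\begin{ques}
Do Gaussian weights with a large negative mean have a flat phase when $d\geq3$? Is there a single critical shift separating bounded from linear growth? Does the free field limit hold for non-Gumbel laws in Corollary \ref{cor:Zd}\emph{(a)}, say those with increasing hazard rate?
\end{ques}

For the first question, \eqref{eq:key} shows what is needed. Its middle expression is twice an average of $h'/h$ over edges, weighted by the energy of $\varphi$. We bounded this average by the supremum. For Gaussian weights one would have to show that the rare edges where $h'/h$ is large carry little of the energy.

\end{document}
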